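\documentclass[reprint,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{bm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\argmin{\mathop{\mathrm{argmin}}}
\def\Trace{\mathop{\mathrm{Tr}}}
\newcommand{\Probability}{\mathbb{P}}
\newcommand{\Expectation}{\mathbb{E}}
\newcommand{\phiLS}{\phi^{\mathrm{LS}}_{n}}
\newcommand{\SLS}{S^{\mathrm{LS}}_{n}}

\begin{document}
\title{An elementary proof of the precision guarantee in quantum metrology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An error bar in quantum metrology should be computable from the data and valid for any number of measurement trials.
Sugiyama proposed such an error bar for the least squares estimator.
It is the smaller of two bounds, taken from Hoeffding's inequality and from the empirical Bernstein inequality.
Here, we prove his theorem from first principles, with no concentration inequality as input.
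The only probabilistic step is a maximal inequality for a random polynomial, for which we give a short proof by the fundamental theorem of calculus.
Both bounds follow from it by substitution.
They therefore hold on one event, which justifies taking their minimum without lowering the confidence level.
The same proof gives an error bar with smaller constants.
\end{abstract}
\maketitle

\section{Introduction}\label{Sec:Introduction}

Entangled probes can make the estimate of a physical parameter more precise than separable probes allow \cite{Giovannetti2011}.
To certify this precision in an experiment, one needs an error bar that uses neither the true parameter nor a large-sample approximation.
The main theorem of Sugiyama \cite{Sugiyama2015} provides one for any measurement with bounded outcomes.

The proof in \cite{Sugiyama2015} reduces the estimation error to the deviation of a sample mean, and then quotes Hoeffding's inequality \cite{Hoeffding1963} and the empirical Bernstein inequality \cite{Maurer2009}.
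There are two reasons to look for another proof.
The first is that most of the work lies inside the quoted results.
In particular, the proof in \cite{Maurer2009} depends on a concentration theorem for self-bounding functions, which comes from the entropy method \cite{Maurer2006}.
The second is that the error bar selects the better of the two bounds after the data are seen.
The two quoted inequalities do not by themselves justify this selection at the stated confidence level.

In this paper, we prove the full theorem, including the selection, by one elementary argument.
Section \ref{Sec:Preliminaries} fixes the setting and reviews earlier work.
Section \ref{Sec:Results} states the theorem and outlines the proof, which is given completely in Appendix \ref{sec:Proof}.
In Sec.~\ref{Sec:Analysis}, we examine the improved constants.
In Sec.~\ref{Sec:Discussion}, we compare the proof with the known arguments.
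Section \ref{Sec:Summary} is a summary.

\section{Preliminaries}\label{Sec:Preliminaries}

\subsection{Procedures and assumptions}

An unknown parameter $\phi\in\Phi:=[\phi_{\min},\phi_{\max}]$ is encoded in a probe state $\rho_{\phi}$.
A fixed measurement $\{\Pi_{x}\}$ is performed on $n$ independent copies of the probe.
The data $\bm{x}^{n}=(x_{1},\ldots,x_{n})$ are thus independent and identically distributed (i.i.d.) according to $\Trace[\rho_{\phi}\Pi_{x}]$.
The outcomes lie in a known interval $[a,b]$, and their expectation is a known function $f(\phi)$.
This function is injective and has a nonvanishing derivative.
We write $\mathcal{R}_{f}$ for its range and $g$ for its inverse.
The assumptions are those of \cite{Sugiyama2015} and are listed in Appendix \ref{sec:Assumptions}.

\subsection{Estimators}

The sample mean and the sample variance are
\begin{equation}
   S_{n}:=\frac{1}{n}\sum_{i=1}^{n}x_{i},\qquad
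   v_{n}:=\frac{1}{n}\sum_{i=1}^{n}(x_{i}-S_{n})^{2}.
\end{equation}
For $n\ge2$, the unbiased sample variance is $V_{n}:=nv_{n}/(n-1)$.
Since $S_{n}$ may fall outside $\mathcal{R}_{f}$, the parameter is estimated by the least squares (LS) estimator,
\begin{equation}
   \phiLS:=\argmin_{\theta\in\Phi}|S_{n}-f(\theta)|.
\end{equation}

\subsection{Confidence intervals}\label{subsec:Known}

A data-dependent interval has confidence level $1-\epsilon$ if it contains $\phi$ with probability at least $1-\epsilon$, whatever the value of $\phi$ is.
The interval of \cite{Sugiyama2015} is built from two radii for the sample mean,
\begin{align}
   d_{1}&:=\sqrt{\frac{2}{n}V_{\max}\ln\frac{2}{\epsilon}},\\
   d_{2}&:=\sqrt{\frac{2}{n}V_{n}\ln\frac{4}{\epsilon}}
           +\frac{8(b-a)}{3(n-1)}\ln\frac{4}{\epsilon},
\end{align}
where $V_{\max}:=(b-a)^{2}/4$, and $d_{2}$ is defined for $n\ge2$.
Each of the events $|S_{n}-f(\phi)|>d_{1}$ and $|S_{n}-f(\phi)|>d_{2}$ has probability at most $\epsilon$ \cite{Hoeffding1963,Maurer2009}.
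The last step of Appendix B of \cite{Sugiyama2015} concludes the same for $|S_{n}-f(\phi)|>\min\{d_{1},d_{2}\}$.
This event is the union of the other two.
Because $d_{2}$ is random, they need not be nested, and the two quoted bounds alone give only $2\epsilon$.

Let us describe the known results closest to our approach.
For data with mean $r$, the products $\prod_{i}\{1+\lambda(x_{i}-r)\}$ underlie the betting method for confidence intervals \cite{WaudbySmith2024,Orabona2024}.
Orabona and Jun \cite{Orabona2024} showed that control of the maximum over $\lambda$ yields both a relative entropy bound and a bound of empirical Bernstein type.
We follow this strategy.
Their bounds are uniform in $n$ and contain an extra term that grows with $n$, so they do not give $d_{1}$ and $d_{2}$.

Wang and Zhao \cite{Wang2003} and Gaffke \cite{Gaffke2005} conjectured that no extra term is needed at fixed $n$.
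Ming, Ramdas, Shen, Wang, and Waudby-Smith \cite{Ming2026} recently proved this by means of elementary symmetric polynomials and demi-supermartingales.
It also follows from the validity of Gaffke's test, proved by Vlassis and Thomas \cite{Vlassis2026}.
Our Lemma \ref{lemma:Maximal} is the case of this inequality with bounded, centered variables, so its statement is not new.
The idea of stopping at a first passage and using the monotonicity of the stopping rule also appears in \cite{Ming2026}, and goes back to the theory of demimartingales \cite{Newman1982}.

Our contributions are a direct proof of this lemma and a short derivation of Sugiyama's theorem from it.
None of the results mentioned in this subsection is assumed in our proof.

\section{Results}\label{Sec:Results}

A radius $t\ge0$ for the sample mean is converted into a radius for the parameter by the increasing function
\begin{equation}
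   h(t):=\frac{t}{|f'(\phiLS)|}+\frac{L}{2}t^{2},\quad
   L:=\max_{\theta\in\Phi}\left|\frac{f''(\theta)}{f'(\theta)^{3}}\right|.
   \label{def:h}
\end{equation}
The two bounds of \cite{Sugiyama2015} are $\delta_{1}=h(d_{1})$ and $\delta_{2}=h(d_{2})$, and the error bar defined there is
\begin{equation}
   \delta(\bm{x}^{n},\epsilon):=
   \begin{cases}
      \delta_{1} & \text{if } n=1,\\
      \min\{\delta_{1},\delta_{2}\} & \text{if } n\ge2.
   \end{cases}
\end{equation}
Our proof leads to the radius
\begin{equation}
   d_{0}:=\min\left\{\sqrt{2V_{\max}\gamma},\ \sqrt{2v_{n}\gamma}+(b-a)\gamma\right\},
   \label{def:d0}
\end{equation}
where $\gamma:=\frac{1}{n}\ln\frac{2}{\epsilon}$.

\begin{theorem}\label{Theorem:Main}
   Let $n\ge1$, $\epsilon\in(0,1)$, and $\phi\in\Phi$ be arbitrary.
   With probability at least $1-\epsilon$,
   \begin{equation}
      |\phiLS-\phi|\le h(d_{0})\le\delta(\bm{x}^{n},\epsilon).
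   \end{equation}
\end{theorem}

The bound by $\delta(\bm{x}^{n},\epsilon)$ is Theorem 1 of \cite{Sugiyama2015}, with the same assumptions, constants, and confidence level.
The middle term is a sharper error bar that can be computed from the same data.

The proof has three steps.
In the first, we consider $M(\lambda)=\prod_{i}(1+\lambda Y_{i})$, where the $Y_{i}$ are the centered outcomes.
We integrate $M'$ from $\lambda=0$ until $M$ first reaches a level $c$.
The result is the pointwise inequality
\begin{equation}
   c\cdot\mathbf{1}\Big[\max_{\lambda}M(\lambda)\ge c\Big]\le1+\sum_{i=1}^{n}Y_{i}G_{i},
   \label{eq:Key}
\end{equation}
in which $G_{i}$ does not depend on $Y_{i}$.
The right-hand side has expectation one, so the level is reached with probability at most $1/c$.

In the second step, we use the resulting freedom to choose $\lambda$ after seeing the data.
One choice gives the first entry of the minimum in Eq.~(\ref{def:d0}), and another gives the second.
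The third step is the Taylor expansion of \cite{Sugiyama2015}, which produces $h$.

\section{Analysis}\label{Sec:Analysis}

This section compares $h(d_{0})$ with $\delta$.
It is not needed for the proof of Theorem \ref{Theorem:Main}.

\subsection{Relation to the linearized uncertainty}

Let $\sigma^{2}$ be the variance of one outcome.
The linearized uncertainty is $B_{\mathrm{LU}}/\sqrt{n}$, where $B_{\mathrm{LU}}:=\sigma/|f'(\phi)|$.
By the strong law of large numbers, $v_{n}\to\sigma^{2}\le V_{\max}$ and $\phiLS\to\phi$ almost surely.
Moreover, $\sqrt{n}\,h(d_{0})$ is bounded, because $d_{0}\le d_{1}$ and $|f'|$ has a positive minimum on $\Phi$.
Dominated convergence gives
\begin{equation}
   \lim_{n\to\infty}\sqrt{n}\,\Expectation[h(d_{0})]=B_{\mathrm{LU}}\sqrt{2\ln\frac{2}{\epsilon}}.
\end{equation}
The corresponding upper bound for $\delta$ in \cite{Sugiyama2015} has $\ln(4/\epsilon)$ in place of $\ln(2/\epsilon)$.
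In this limit, both error bars inherit any Heisenberg scaling of $B_{\mathrm{LU}}$.

\subsection{Example: Ramsey interferometer}

One example in \cite{Sugiyama2015} is an energy measurement on $N$ atoms in a product state.
There $b-a=2N$ while $\sigma\le\sqrt{N}$, so the term proportional to $b-a$ matters even for thousands of trials.
For $N=100$, $n=3000$, and $\epsilon=0.1$, this term is about $0.66$ in $d_{2}$ and about $0.20$ in $d_{0}$.

\section{Discussion}\label{Sec:Discussion}

\subsection{Comparison with the original proof}

Written out in full, the proof in \cite{Sugiyama2015} needs the following inputs in addition to the Taylor expansion:
\begin{enumerate}[(1)]
   \item Hoeffding's inequality.
   \item Bennett's inequality, which involves the true variance.
   \item A concentration theorem for self-bounding functions \cite{Maurer2006}.
   \item A fourth-moment computation showing that the sample variance is self-bounding \cite{Maurer2009}.
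\end{enumerate}
Inputs (3) and (4) serve to replace the true variance in (2) by $V_{n}$.
A further argument would then be needed for the minimum.

Our proof uses none of these inputs.
The true variance never appears in it, so nothing has to be proved about the fluctuations of the sample variance.
Instead, $v_{n}$ arises as the quadratic term of a logarithm expanded around $S_{n}$.
The minimum needs no separate argument, because both of its entries are bounds valid on the same event.

\subsection{Comparison with recent maximal inequalities}

Lemma \ref{lemma:Maximal} could also be taken from \cite{Ming2026}.
The proof there bounds the product by the largest normalized elementary symmetric polynomial of the data.
It then shows that these polynomials form a demi-supermartingale indexed by the degree, and applies an extension of Ville's inequality to such processes.
That argument yields a stronger inequality than we need.

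As noted in \cite{Ming2026}, the process $\lambda\mapsto M(\lambda)$ is not a supermartingale in general.
Equation (\ref{eq:Key}) shows that it can nevertheless be stopped directly.
The product rule and one comparison of signs then replace the symmetric polynomials and the auxiliary theory.

\section{Summary}\label{Sec:Summary}

We gave a self-contained proof of Sugiyama's finite-data error bar for the LS estimator.
It consists of one pointwise inequality for a random polynomial, two substitutions, and a Taylor expansion.
The proof shows that the smaller of the Hoeffding and empirical Bernstein radii is valid at level $1-\epsilon$.
It also reduces the coefficient $8/3$ to $1$ and replaces $\ln(4/\epsilon)$ by $\ln(2/\epsilon)$.

\appendix

\section{Notations and Assumptions}\label{sec:Assumptions}

The outcomes are i.i.d., and we make the four assumptions of \cite{Sugiyama2015}.
\begin{enumerate}[{A}1.]
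   \item The expectation $f(\phi)$ of an outcome is a known function on $\Phi$.
   \item All outcomes lie in a known finite interval $[a,b]$, with $a<b$.
   \item The function $f$ is injective on $\Phi$.
   \item The derivative $f'$ has no zero in $\Phi$.
\end{enumerate}
As in \cite{Sugiyama2015}, the definition of $\delta$ presupposes that $f$ is twice differentiable and that $L$ is finite.
We write $\mathbf{1}[\,\cdot\,]$ for the indicator of a condition, and use the conventions $\ln0=-\infty$ and $0\ln0=0$.

\section{Proof of Theorem 1}\label{sec:Proof}

We prove two lemmas and then deduce the theorem.

\begin{lemma}\label{lemma:Maximal}
   Let $Y_{1},\ldots,Y_{n}$ be independent bounded random variables with mean zero.
   Let $\Lambda>0$ be a constant such that $1+\Lambda Y_{i}\ge0$ for all $i$, and put
   $M(\lambda):=\prod_{i=1}^{n}(1+\lambda Y_{i})$.
   Then, for every $c>1$,
   \begin{equation}
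      \Probability\Big[\max_{0\le\lambda\le\Lambda}M(\lambda)\ge c\Big]\le\frac{1}{c}.
      \label{eq:Maximal}
   \end{equation}
\end{lemma}

\noindent\textit{Proof.}
Put $M_{i}(\lambda):=\prod_{j\ne i}(1+\lambda Y_{j})$.
On $[0,\Lambda]$, the functions $M$ and $M_{i}$ are nonnegative, and $M'=\sum_{i}Y_{i}M_{i}$.
Define
\begin{align}
   \chi(\lambda)&:=\mathbf{1}\big[M<c\ \text{on}\ [0,\lambda]\big],\\
   \chi_{i}(\lambda)&:=\mathbf{1}\big[M_{i}<c\ \text{on}\ [0,\lambda]\big].
\end{align}
If $Y_{i}\ge0$, then $M\ge M_{i}$ on $[0,\Lambda]$, and hence $\chi\le\chi_{i}$.
If $Y_{i}<0$, both inequalities are reversed.
In either case,
\begin{equation}
   Y_{i}\chi\le Y_{i}\chi_{i}.\label{eq:Sign}
\end{equation}

Let $\tau$ be the first point of $[0,\Lambda]$ at which $M=c$, and let $\tau:=\Lambda$ if there is none.
Since $M$ is continuous and $M(0)=1<c$, we have $\chi=1$ on $[0,\tau)$ and $\chi=0$ on $(\tau,\Lambda]$.
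By Eq.~(\ref{eq:Sign}),
\begin{equation}
   M(\tau)=1+\int_{0}^{\Lambda}\chi M'\,d\lambda\le1+\sum_{i=1}^{n}Y_{i}G_{i},
\end{equation}
where $G_{i}:=\int_{0}^{\Lambda}\chi_{i}M_{i}\,d\lambda$.
The variable $G_{i}$ lies in $[0,c\Lambda]$ and depends only on the $Y_{j}$ with $j\ne i$.
Thus $\Expectation[Y_{i}G_{i}]=0$, and $\Expectation[M(\tau)]\le1$.
Finally, $M(\tau)$ is nonnegative and equals $c$ on the event in Eq.~(\ref{eq:Maximal}).
That event therefore has probability at most $1/c$.
$\square$

\begin{lemma}\label{lemma:Mean}
   Let $x_{1},\ldots,x_{n}$ be i.i.d.\ in $[a,b]$ with mean $r$, and let $\epsilon\in(0,1)$.
   Then $|S_{n}-r|\le d_{0}$ with probability at least $1-\epsilon$.
\end{lemma}

\noindent\textit{Proof.}
By shifting and rescaling, we may take $[a,b]=[0,1]$.
If $r\in\{0,1\}$, then $S_{n}=r$ almost surely, so let $0<r<1$.

The affine functions $\ell$ with $\ell\ge0$ on $[0,1]$ and $\ell(r)=1$ are exactly
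\begin{equation}
   \ell(x)=1+\lambda(x-r),\qquad-\frac{1}{1-r}\le\lambda\le\frac{1}{r}.
\end{equation}
We apply Lemma \ref{lemma:Maximal} with $c=2/\epsilon$ twice, first to $Y_{i}=x_{i}-r$ with $\Lambda=1/r$, and then to $Y_{i}=r-x_{i}$ with $\Lambda=1/(1-r)$.
It follows that, with probability at least $1-\epsilon$,
\begin{equation}
   \frac{1}{n}\sum_{i=1}^{n}\ln\ell(x_{i})\le\gamma\quad\text{for all such }\ell.
   \label{eq:Good}
\end{equation}

The rest of the proof is deterministic.
Fix data satisfying Eq.~(\ref{eq:Good}), and write $S:=S_{n}$ and $D:=S-r$.
The reflection $x_{i}\mapsto1-x_{i}$, $r\mapsto1-r$ preserves Eq.~(\ref{eq:Good}), $|D|$, and $v_{n}$.
The case $D=0$ is trivial, so we may assume $D>0$.

\textit{First substitution.}
As in Proposition 1 of \cite{Orabona2024}, take
\begin{equation}
   \ell(x)=x\,\frac{S}{r}+(1-x)\,\frac{1-S}{1-r},
\end{equation}
which is nonnegative on $[0,1]$ and satisfies $\ell(r)=1$.
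Equation (\ref{eq:Good}), the concavity of the logarithm, and $u(1-u)\le1/4$ give
\begin{align}
   \gamma&\ge S\ln\frac{S}{r}+(1-S)\ln\frac{1-S}{1-r}\notag\\
         &=\int_{r}^{S}\frac{S-u}{u(1-u)}\,du\ \ge\ 2D^{2}.
\end{align}
(The last line is the usual proof of Pinsker's inequality.)
Since $V_{\max}=1/4$, this says that $D\le\sqrt{2V_{\max}\gamma}$.

\textit{Second substitution.}
For any $w>1$, take
\begin{equation}
   \ell(x)=\frac{1+(x-S)/w}{1-D/w},
\end{equation}
which is positive on $[0,1]$ and satisfies $\ell(r)=1$.
For the denominator, we use $-\ln(1-D/w)\ge D/w$.
For the numerator, we use the standard estimate
\begin{equation}
   y-\ln(1+y)=y^{2}\int_{0}^{1}\frac{s\,ds}{1+sy}\le\frac{y^{2}}{2(1-1/w)},
\end{equation}
valid for $y\ge-1/w$.
The numbers $y_{i}=(x_{i}-S)/w$ lie in this range.
Their average is zero, and the average of their squares is $v_{n}/w^{2}$.
Hence Eq.~(\ref{eq:Good}) gives
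\begin{equation}
   \gamma\ge\frac{D}{w}-\frac{v_{n}}{2w(w-1)},
\end{equation}
that is,
\begin{equation}
   D\le\gamma+(w-1)\gamma+\frac{v_{n}}{2(w-1)}.
\end{equation}
The infimum of the right-hand side over $w>1$ is $\gamma+\sqrt{2v_{n}\gamma}$.
Together with the first substitution, this proves $D\le d_{0}$.
$\square$

\medskip
\noindent\textit{Proof of Theorem \ref{Theorem:Main}.}
We use the reduction of \cite{Sugiyama2015}.
Put $r:=f(\phi)$ and $\SLS:=f(\phiLS)$.
The range $\mathcal{R}_{f}$ is a closed interval containing $r$, and $\SLS$ is its point nearest to $S_{n}$.
Therefore $|\SLS-r|\le|S_{n}-r|$.

By A3 and A4, the inverse $g$ is twice differentiable on $\mathcal{R}_{f}$, with $g'=1/f'(g)$ and $|g''|=|f''(g)/f'(g)^{3}|\le L$.
Taylor's theorem at $\SLS$ gives
\begin{align}
   |\phi-\phiLS|&=|g(r)-g(\SLS)|\notag\\
                &\le h(|\SLS-r|)\le h(|S_{n}-r|).
\end{align}
By Lemma \ref{lemma:Mean}, the last term is at most $h(d_{0})$ with probability at least $1-\epsilon$.

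It remains to compare the radii.
We have $d_{0}\le d_{1}$ by definition.
For $n\ge2$, we also have $d_{0}\le d_{2}$, because $v_{n}\le V_{n}$, $\ln(2/\epsilon)\le\ln(4/\epsilon)$, and $1/n\le8/\{3(n-1)\}$.
Since $h$ is increasing, $h(d_{0})\le\delta(\bm{x}^{n},\epsilon)$ for all data.
$\square$

\end{document}
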